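# On the Number of Nodes Needed to Minimize Convex Functionals Under Band Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discretization of band-constrained minimization problems over $N$ densities is studied when nodes and basis functions are fixed before the cost is known. The costs are smooth $f$-dissimilarities with a uniform curvature bound, and the $2N$ bounding functions have bounded ratios. For $N\ge3$, a band model is constructed on which every $K$-point grid with nonnegative basis functions that reproduces the bounds to a fixed accuracy leaves, for some cost, an optimality gap of order at least $K^{-2/(2N-1)}$. This holds for every solver, and a scheme with nonnegative basis functions attains the rate. The barrier can be broken. With signed basis functions and auxiliary nodes, every such band model admits a discrete problem of the same form that has a minimizer with exactly feasible densities and error $O(K^{-2/(N-1)})$. For the optimal value, this rate cannot be improved even in the absence of uncertainty. For three densities and accuracy $\varepsilon$, the number of nodes drops from order $\varepsilon^{-5/2}$ to order $\varepsilon^{-1}$.

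**Index Terms.** Robust statistics, band model, $f$-dissimilarity, discretization, lower bounds, valuations.

## I. Introduction

Least favorable distributions are often found by minimizing a convex functional of several densities, each confined between two given functions. Fauß and Zoubir [1] proposed a two-stage method for this task. First, the densities are expanded in $K$ basis functions, and the band constraints are replaced by bounds on the individual weights. Second, the resulting problem is solved by block coordinate descent. The method was recently adapted to joint detection and estimation [2].

Each iteration processes all $K$ nodes, so the first stage limits the efficiency of the whole method. Its error is not quantified in [1]. This paper asks how large $K$ has to be if the discretization is chosen as well as possible. As in [1], the basis is fixed in advance. It may depend on the bands but not on the cost, which in the sequential tests motivating [1] is only available numerically.

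For smooth homogeneous costs and bands with bounded ratios, the answer has three parts.

- **A barrier.** For $N\ge3$, grids with nonnegative basis functions can need order $\varepsilon^{-(2N-1)/2}$ nodes before the discrete feasible set contains, or even comes close to, an $\varepsilon$-optimal solution. This is proved for all grids that reproduce the bounds to a fixed accuracy (Theorem 1). The same exponent holds for the sums of Kullback–Leibler divergences considered in [1], if an accurate optimal value and nearly feasible densities are both required (Theorem 4).
- **Its sharpness.** A nonnegative basis attains this order on every band model (Theorem 2). For $N=2$, order $\varepsilon^{-1/2}$ suffices (Proposition 2).
- **A way around it.** With signed basis functions and auxiliary nodes, order $\varepsilon^{-(N-1)/2}$ suffices, and a suitable discrete minimizer yields exactly feasible densities (Theorem 3). No scheme approximates the optimal value with fewer nodes in the worst case (Proposition 1).

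None of the upper bounds depends on the dimension of the sample space or on the smoothness of the bands.

For two densities, a single feasible pair minimizes all $f$-divergences [3]–[5], which is the reason for Proposition 2. For $N$ known distributions, the closest results are those of Kartowsky and Tal [6] and of Ordentlich and Tal [7]. They show that $K^{-2/(N-1)}$ is the optimal power law for the change in mutual information when a channel is degraded or upgraded to $K$ outputs. They do not treat uncertainty. Regarding the $2N$ bounds as $2N$ known measures suggests the exponent $2/(2N-1)$. The results below show that this loss is real for the discretizations in [1], and that it can nevertheless be removed entirely.

Several tools are borrowed. The mean-preserving rounding behind Theorem 2 is a form of channel upgrading [7] and of dual quantization [8]. Proposition 1 uses the standard fooling argument for quadrature, cf. [9]. Lemma 1 adapts the additivity of the nearest point map of convex bodies [10, Sec. 4.2]. Positivity is known to limit the order of finite element approximation [11], whereas here it changes the effective dimension. To the best of our knowledge, the lower bounds for band models and the signed scheme are new.

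Sections II and III introduce the model and the discretizations. Section IV states the lower bounds and Section V the matching constructions. Section VI treats two examples, and Section VII concludes. The longer proofs are given in the appendices.

*Notation:* For $\mathbf x\in(0,\infty)^N$, $|\mathbf x|=\sum_nx_n$. Inequalities between vectors hold element-wise, $\mathbf 1$ is the all-ones vector, and $\|\mathbf p\|_1=\sum_n\int|p_n|\,d\mu$. Indices of densities are read modulo $N$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N$ and may change from line to line.

## II. The Band Model and the Costs

A *box* is a set $B=[\mathbf l,\mathbf u]\subset(0,\infty)^N$ with $\mathbf l\le\mathbf u$. Its *spread* is $\max_nu_n/\min_nl_n$. It is *$\Gamma$-balanced* if none of its side lengths exceeds $\Gamma$ times another.

A *band model* consists of a $\sigma$-finite measure space $(\Omega,\mu)$ and boxes $B(\omega)=[\mathbf p'(\omega),\mathbf p''(\omega)]$ with measurable endpoints and
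$$\int\mathbf p'\,d\mu\le\mathbf 1\le\int\mathbf p''\,d\mu .$$
Throughout, all $B(\omega)$ are assumed to have spread at most some $R<\infty$. This covers, for example, Gaussian bands on a bounded interval, as used in the experiments of [1]. A vector of probability densities $\mathbf p$ is *feasible* if $\mathbf p(\omega)\in B(\omega)$ almost everywhere.

A *cost* is a convex function $f\colon(0,\infty)^N\to\mathbb R$ that is positively homogeneous of degree one. It defines an $f$-dissimilarity [12] and an optimal value,
$$I_f(\mathbf p)=\int f(\mathbf p)\,d\mu,\qquad V(f)=\inf_{\mathbf p\text{ feasible}}I_f(\mathbf p).$$
The class $\mathcal F$ consists of the twice continuously differentiable costs with
$$x_n^2\,\partial_n^2f(\mathbf x)\le|\mathbf x|,\qquad n=1,\dots,N. \tag{1}$$
It contains all convex combinations of Kullback–Leibler divergences and squared Hellinger distances between the $N$ densities.

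## III. Problem Formulation

A *scheme* with $K$ nodes consists of boxes $B_k=[\mathbf l_k,\mathbf u_k]$ and integrable basis functions $\psi_k$ with masses $\mu_k=\int\psi_k\,d\mu>0$. Weights $\mathbf A=(\mathbf a_1,\dots,\mathbf a_K)$ define
$$\mathbf p_{\mathbf A}=\sum_k\mathbf a_k\psi_k .$$
They are *admissible* if $\mathbf a_k\in B_k$ for all $k$ and $\sum_k\mu_k\mathbf a_k=\mathbf 1$. The discrete problem is
$$V_K(f)=\min_{\mathbf A\text{ admissible}}\ \sum_k\mu_kf(\mathbf a_k). \tag{2}$$

In [1], the nodes are grid points, meaning that $B_k=B(\omega_k)$. The suggested basis functions (hat functions, M-splines and squared sinc functions) are nonnegative. Problem (15) of [1] minimizes $I_f(\mathbf p_{\mathbf A})$ over admissible weights. The conditions (16) of [1], which the algorithms solve, are the first-order conditions of (2). Since (2) involves the grid only through $B_k$ and $\mu_k$, arbitrary boxes are allowed as nodes here.

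The bounds on the weights permit values of $p_{\mathbf A,n}$ between
$$p_n^-=\sum_k\min\{l_{k,n}\psi_k,u_{k,n}\psi_k\}\quad\text{and}\quad p_n^+=\sum_k\max\{l_{k,n}\psi_k,u_{k,n}\psi_k\}.$$
The *overshoot* of a scheme is
$$\sum_n\int\Big(\max\{p_n^+-p_n'',0\}+\max\{p_n'-p_n^-,0\}\Big)d\mu .$$
A scheme is *conforming* if its overshoot is zero, that is, if the bounds on the weights imply the band constraints. For a grid with nonnegative basis functions, $\mathbf p^-$ and $\mathbf p^+$ are the interpolants of $\mathbf p'$ and $\mathbf p''$. The overshoot is then at most the $L^1$ error of interpolating the bounds.

## IV. Lower Bounds

**Theorem 1 (Optimality Gap).** *For every $N\ge3$ there is a band model, all of whose boxes are $5$-balanced and have spread at most $8$, with the following property. For every $\Gamma\ge1$ there are $\eta,c>0$, depending only on $N$ and $\Gamma$, such that every scheme with $K$ $\Gamma$-balanced nodes and overshoot at most $\eta$ admits a cost $f\in\mathcal F$ for which*
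$$I_f(\mathbf p)-V(f)\ge c\,K^{-2/(2N-1)} \tag{3}$$
*holds for all feasible $\mathbf p$ that satisfy $\|\mathbf p-\mathbf p_{\mathbf A}\|_1\le\eta$ for some weights $\mathbf a_k\in B_k$.*

*Without the assumption of balanced nodes, the same holds with $K^{-2/(2N-3)}$ in (3) and with constants that depend only on $N$.*

The proof is given in Appendix A. Nodes that are grid points of this model are automatically $5$-balanced, so (3) applies to them wherever they are placed. Since the weights are arbitrary, the bound covers both discrete objectives in Section III and every algorithm for them. It also survives any clipping or renormalization that moves the result by at most $\eta$, a tolerance that does not shrink with $K$.

The idea is to let a ratio of two bounds decide, on a fine scale $s$, whether a third density lies at the top or at the bottom of its band. A smooth cost can charge order $s^2$ for a wrong decision. A scheme with small overshoot reaches the edge of a band only if almost all basis functions present at that point agree. Most of the mass of the basis functions must therefore be localized in the ratio, and there are $2N-1$ independent ratios.

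The second bound applies to all schemes.

**Proposition 1 (Optimal Value).** *For every $N\ge2$ there is a model with $\mathbf p'=\mathbf p''$ and $R=3$ on which every scheme with $K$ nodes satisfies*
$$\sup_{f\in\mathcal F}|V_K(f)-V(f)|\ge c\,K^{-2/(N-1)} .$$

The proof is given in Appendix B.

## V. Schemes That Attain the Bounds

In this section the band model is arbitrary, $0<\delta\le1$, and $H=2\log_2R+7$.

### A. A Conforming Scheme

Put $\rho=1+\delta$. Write $t>0$ as $t=\rho^j(1+\tau\delta)$ with $j\in\mathbb Z$ and $\tau\in[0,1)$. For $\theta\in[0,1)$, define
$$T_\theta(t)=\begin{cases}\rho^{j+1},&\theta<\tau,\\ \rho^j,&\theta\ge\tau.\end{cases}$$
The map $T_\theta$ is nondecreasing, and $\mathbb E\,T_\theta(t)=t$ for uniform $\theta$. With independent uniform $\theta_1,\dots,\theta_N$, let
$$L_n=T_{\theta_n}(p_n'),\qquad U_n=T_{\theta_n}(p_n'').$$
Then $[\mathbf L,\mathbf U]$ is a random box with mean endpoints $\mathbf p'$ and $\mathbf p''$. Its spread is at most $\rho^2R\le\rho^J$, where $J=\lceil\log_\rho R\rceil+2$. Since $\log_2\rho\ge\delta$, it holds that $2J+1\le H/\delta$.

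Let $\mathcal B$ be the set of boxes whose endpoints are powers of $\rho$ and whose spread is at most $\rho^J$. Call a box *normalized* if $l_1=1$. For normalized $b\in\mathcal B$, define
$$\phi_b(\omega)=\mathbb E\big[L_1\,\mathbb 1\{[\mathbf L,\mathbf U]=L_1b\}\big],\qquad \nu_b=\int\phi_b\,d\mu. \tag{4}$$
The *lattice scheme* has as nodes the boxes $b$ with $\nu_b>0$, and as basis functions the $\phi_b$.

**Theorem 2 (Nonnegative Basis).** *The lattice scheme is conforming and has $K\le(H/\delta)^{2N-1}$ nodes, each of spread at most $4R$. For every cost $f$ and every minimizer $\mathbf A$ of (2), $\mathbf p_{\mathbf A}$ is feasible and*
$$V(f)\le I_f(\mathbf p_{\mathbf A})\le V_K(f). \tag{5}$$
*Moreover,*
$$V_K(f)\le V(f)+\tfrac14N^2\delta^2\qquad\text{if } f\in\mathcal F, \tag{6}$$
*and $V_K(f)\le(1+\delta)V(f)$ if $f$ is nondecreasing in each argument.*

On the model of Theorem 1, the nodes are $11$-balanced for small $\delta$ (see Appendix A). The exponent in (3) is therefore sharp. The binary case behaves differently.

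**Proposition 2 (Two Densities).** *For $N=2$ there is a conforming scheme with nonnegative basis functions and at most $H/\delta$ nodes, each a single point, whose densities are feasible and satisfy (5) and $V_K(f)\le V(f)+2\delta^2$ for all $f\in\mathcal F$.*

Both results are proved in Appendix C.

### B. A Signed Scheme

Most of the lattice scheme is redundant. In one dimension, this can be seen from the clipping formula that appears in the optimality conditions of [1]:
$$\min\{u,\max\{t,l\}\}=\max\{t,l\}+\min\{t,u\}-t,\qquad l\le u.$$
No term on the right involves both bounds. The following lemma extends this observation to joint minimization over all coordinates.

Suppose a hyperplane $x_n=t$ meets a box $B$. Denote by $B^-$, $B^+$ and $B^0$ the parts of $B$ on which $x_n\le t$, $x_n\ge t$ and $x_n=t$. Let $W$ be the space of *homogeneous valuations* on $\mathcal B$, that is, of functions $v\colon\mathcal B\to\mathbb R$ with
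$$v(\rho B)=\rho\,v(B),\qquad v(B)=v(B^-)+v(B^+)-v(B^0)$$
for all such cuts in which $t$ is a power of $\rho$.

**Lemma 1 (Minimizers Are Valuations).**

1. *$\dim W\le2^N(H/\delta)^{N-1}$.*
2. *Let $g_0,\dots,g_r$ be costs, and let $\mathbf x(B)$ be the lexicographic minimizer of $(g_0,\dots,g_r,x_1,\dots,x_N)$ over $B$. Then $B\mapsto h(\mathbf x(B))$ belongs to $W$ for every $h$ that is positively homogeneous of degree one.*

*Proof.* If a side of $B$ spans two or more lattice steps, a cut expresses $v(B)$ through three smaller boxes in $\mathcal B$. By induction, $v$ is determined by its values on normalized boxes whose sides span zero steps or one step. There are at most $2^N(2J+1)^{N-1}$ of these.

For the second claim, write $\preceq$ for the lexicographic order, which is total and invariant under scaling. By convexity, $\mathbf x\preceq\mathbf y$ implies $\mathbf z\preceq\mathbf y$ for every $\mathbf z$ on the segment between $\mathbf x$ and $\mathbf y$. Assume without loss of generality that $\mathbf x(B)\in B^-$, so that $\mathbf x(B^-)=\mathbf x(B)$. The segment from $\mathbf x(B)$ to $\mathbf y=\mathbf x(B^+)$ contains a point $\mathbf z\in B^0\subset B^+$. Since $\mathbf z\preceq\mathbf y$, it follows that $\mathbf z=\mathbf y$. Hence $\mathbf x(B^0)=\mathbf x(B^+)$, and the identity follows. ∎

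Thus, although there are order $\delta^{-(2N-1)}$ normalized boxes, their minimizers lie in a space of dimension $O(\delta^{-(N-1)})$ that does not depend on the cost.

**Theorem 3 (Signed Basis).** *There is a scheme with*
$$K\le2^{N+1}(H/\delta)^{N-1}$$
*nodes and positive masses such that, for every cost $f$, problem (2) has the same value as for the lattice scheme. It also has a minimizer $\mathbf A$ for which $\mathbf p_{\mathbf A}$ is feasible and (5) holds. In particular, (6) holds for all $f\in\mathcal F$.*

If only the optimal value is needed, ordinary grid points suffice.

**Corollary 1 (Grid Points).** *There are $K\le2^N(H/\delta)^{N-1}$ points $\omega_k\in\Omega$ and masses $\mu_k>0$ such that (2), with $B_k=B(\omega_k)$, satisfies $|V_K(f)-V(f)|\le N^2\delta^2/4$ for all $f\in\mathcal F$.*

Both results are proved in Appendix D. By Proposition 1, their exponent is optimal.

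### C. Remarks

First, for $N\ge3$ it holds that $2/(N-1)>2/(2N-3)$. On the model of Theorem 1, the signed scheme must therefore have overshoot greater than $\eta$ for all small $\delta$. Its discrete feasible set contains functions that leave the bands, but the selected minimizers never do.

Second, if (2) has several minimizers, Theorem 3 concerns one obtained by the tie-breaking in Appendix D. The signed basis is computed from the larger lattice scheme, once for all costs. No bound on its condition number is claimed.

Third, the optimality of the exponent $2/(N-1)$ refers to the optimal value. Whether smaller linear spaces can contain nearly optimal densities is not decided here.

## VI. Examples

### A. Sums of Kullback–Leibler Divergences

The cost in Theorem 1 is adapted to the scheme. If the value of (2) is also required to be accurate, $N$ fixed costs suffice. Let
$$f^j(\mathbf x)=\frac1{N-1}\sum_{n\ne j}x_j\log\frac{x_j}{x_n},\qquad j=1,\dots,N.$$
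This is the first example of [1], with equal weights and reference density $j$. Let $\operatorname{viol}(\mathbf p)$ be the $L^1$ distance from $\mathbf p$ to the set of functions that lie within the bands.

**Theorem 4 (Kullback–Leibler Costs).** *For every $N\ge3$ there is a band model with $R=8$ and the following property. Consider any scheme with nonnegative basis functions and $K$ nodes of spread at most $R'$. For all admissible $\mathbf A^1,\dots,\mathbf A^N$,*
$$\max_j\Big\{\Big|\sum_k\mu_kf^j(\mathbf a_k^j)-V(f^j)\Big|+\operatorname{viol}(\mathbf p_{\mathbf A^j})\Big\}\ge c\,K^{-2/(2N-1)},$$
*where $c>0$ depends only on $N$ and $R'$.*

The proof is given in Appendix E. It needs no assumption on balance or overshoot. Theorem 2 attains this rate, whereas Theorem 3 reduces the same quantity to $O(K^{-2/(N-1)})$.

### B. Minimax Detection

For prior probabilities $\pi_n$, the cost $f(\mathbf x)=\max_n\pi_nx_n$ makes $I_f(\mathbf p)$ the probability that the Bayes test decides correctly. This cost is not in $\mathcal F$, but it is nondecreasing. By Theorems 2 and 3, one signed scheme with $O(\delta^{-(N-1)})$ nodes yields, for every prior, feasible densities whose success probability is at most $1+\delta$ times the worst-case value. No optimality is claimed for this first-order bound.

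## VII. Conclusion

For smooth homogeneous costs and bands with bounded ratios, the worst-case number of nodes needed by the discretizations of [1] was bounded from below. With $N\ge3$ densities, grids with nonnegative basis functions have to resolve all $2N-1$ ratios of the bounds, and the resulting exponent is sharp. A signed basis, built from the valuation property of box-constrained minimizers, attains the rate of the problem without uncertainty and retains exact feasibility. Unbounded ratios and costs that depend directly on $\omega$ are not covered.

## Appendix A: Proof of Theorem 1

**The model.** Let $\Omega$ consist of $N+1$ disjoint unit cubes $\Omega_0,\dots,\Omega_N$ of dimension $2N-1$, with $\Omega_0=[0,1]^{2N-1}$. Let $\mu$ be Lebesgue measure divided by $N+9$. A small absolute constant $w\le1/5$ is fixed below. On $\Omega_0$, set
$$p_1'=1,\qquad p_m'=1+w\omega_{2m-2},\qquad p_m''=1+2w+w\omega_{2m-1}\qquad(2\le m\le N),$$
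$$p_1''=p_2'\,(1+2w+w\omega_1).$$
These boxes lie in $[1,1+5w]^N\subset[1,2]^N$ and have side lengths in $[w,5w]$. On $\Omega_m$ with $m\ge1$, the band of density $m+1$ is $[7,8]$, and all other bands are $[1,2]$. A feasible vector is exhibited below.

The rounding in Section V-A changes each side length by at most $16\delta$. For $\delta\le w/32$, the lattice nodes are thus $11$-balanced.

Each coordinate $\omega_e$ determines a ratio of two bounds, namely
$$p_1''/p_2'\ \ (e=1),\qquad p_m'/p_1'\ \ (e=2m-2),\qquad p_m''/p_1'\ \ (e=2m-1).$$
This ratio equals $t_e+w\omega_e$ with $t_e\in\{1,1+2w\}$. Let $j$ and $i$ be the indices of the densities in its numerator and denominator. Put $n=n(e)=N$ if $e\le2N-3$, and $n(e)=2$ otherwise. Since $N\ge3$, the indices $i,j,n$ are distinct.

**The costs.** Fix $e$, an integer $M\ge1$, and signs $\sigma\in\{-1,1\}^M$. Put $s=w/M$ and $\chi(t)=(\sqrt t-1)^2$. Fix two smooth functions:

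- $\beta\colon\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$;
- $\zeta$, supported in $[1/2,2]$ and equal to $z-1$ near $z=1$.

Define
$$g(t)=-\sum_{r=1}^M\sigma_r\,\beta\Big(\frac{t-t_e}{s}-r+1\Big),\qquad \Phi(t,z)=\chi(t)+s^2\chi(z)+\kappa s^2g(t)\zeta(z).$$
The last term is supported in $[1/2,2]^2$, where $\chi''\ge1/6$. On this square, with an absolute constant $C$,
$$\Phi_{tt}\ge\tfrac16-C\kappa,\qquad \Phi_{zz}\ge s^2\big(\tfrac16-C\kappa\big),\qquad |\Phi_{tz}|\le C\kappa s .$$
Hence a small absolute constant $\kappa>0$ makes $\Phi$ strictly convex on $(0,\infty)^2$. Let
$$h_0(\mathbf x)=x_i\pm x_j+x_i\,\Phi(x_j/x_i,\,x_n/x_i),$$
with the plus sign if the numerator of the ratio is a lower bound and the minus sign otherwise. As a linear function plus a perspective, $h_0$ is a cost. Uniformly in $M$ and $\sigma$,
$$x_m^a\,|\partial_m^ah_0(\mathbf x)|\le C|\mathbf x|,\qquad a=0,1,2,\quad m=1,\dots,N. \tag{7}$$
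Indeed, the $\chi$-terms are multiples of $(\sqrt{x_j}-\sqrt{x_i})^2$ and $(\sqrt{x_n}-\sqrt{x_i})^2$, and the last term of $\Phi$ has fixed compact support and bounded $C^2$ norm.

On $[1,1+5w]^N$, with $t=x_j/x_i$ and $z=x_n/x_i$, and for small $w$,
$$\partial_ih_0=1+O(w),\qquad \partial_jh_0=\pm1+O(w),\qquad \partial_nh_0=s^2\big(\chi'(z)+\kappa g(t)\big). \tag{8}$$
Fix $w$ so small that (8) holds, the first two derivatives have the signs of their leading terms, and $|\chi'(z)|\le\kappa/2$.

For $1\le m\le N$, let $h_m(\mathbf x)=\Lambda(x_{m+1}-3x_{m+2})$. On the box of $\Omega_m$ it holds that $h_m\ge\Lambda$, and on all other boxes of the model $h_m\le-\Lambda$. By (7), $\Lambda=\Lambda(N)$ can be chosen such that, for $m=0,\dots,N$, the function $h_m$ exceeds all the others by more than $2|\mathbf x|$ on the boxes of $\Omega_m$.

Let $\xi_0,\dots,\xi_N$ be independent with a fixed smooth even density supported in $[-1,1]$, and set
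$$\tilde f(\mathbf x)=\mathbb E\max_{0\le m\le N}\{h_m(\mathbf x)+\xi_m|\mathbf x|\}.$$
This is a cost that equals $h_m$ on the boxes of $\Omega_m$. It has the form $|\mathbf x|\Psi(\mathbf y)$, where $\mathbf y=\mathbf h/|\mathbf x|$ and $\Psi$ is smooth with bounded first and second derivatives. Therefore
$$\partial_m^2\tilde f=\langle\nabla\Psi,\partial_m^2\mathbf h\rangle+|\mathbf x|^{-1}\,\nabla^2\Psi\,[\partial_m\mathbf h-\mathbf y,\ \partial_m\mathbf h-\mathbf y].$$
By (7), $f=\tilde f/C$ belongs to $\mathcal F$ for a constant $C$ that depends only on $N$.

**The optimal densities.** A feasible $\mathbf q$ is now constructed that minimizes $f$ over $B(\omega)$ at every $\omega$.

On $\Omega_0$, by (8), set $q_i$ and $q_j$ equal to the two bounds that form the ratio. Let $q_n$ be the unique minimizer in the remaining variable, and put all other densities at their lower bounds. On $\Omega_m$, set $q_{m+1}=7$ and $q_{m+2}=2$. The other densities are free in $[1,2]$ there.

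In units of $1/(N+9)$, each density receives a mass in $[1,2]$ from $\Omega_0$ and mass $9$ from two other cubes. It needs a further mass in $[N-2,N-1]$. The remaining $N-2$ cubes can supply this, since $N-1\le2(N-2)$. Hence $\mathbf q$ is feasible and optimal.

Let $G\subset\Omega_0$ be the set on which the fractional parts of all $M\omega_1,\dots,M\omega_{2N-1}$ lie in $[1/4,3/4]$. Its measure does not depend on $M$. Let $G_{e,r}$ be the part of $G$ with $r-1<M\omega_e<r$.

On $G_{e,r}$, $g(q_j/q_i)=-\sigma_r$. By (8), $q_n=p_n''$ there if $\sigma_r=1$, and $q_n=p_n'$ otherwise. Given a feasible $\mathbf p$, first move $p_i$ and $p_j$ to $q_i$ and $q_j$, which does not increase $f$ on $\Omega_0$. Then move $p_n$ to $q_n$, along which $|\partial_nh_0|\ge\kappa s^2/2$ on $G$. This gives
$$I_f(\mathbf p)-V(f)\ge cM^{-2}\int_G|p_n-q_n|\,d\mu. \tag{9}$$

**Counting the nodes.** Write $d_{k,n}=u_{k,n}-l_{k,n}$. For balanced nodes let $D=2N-1$. Otherwise let $D=2N-3$ and $\Gamma=1$. In both cases,
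$$d_{k,N}\le\Gamma d_{k,n(e)}\qquad\text{for all } e\le D.$$
Choose
$$M=\lceil(2K)^{1/D}\rceil,\qquad \eta=\frac{w\,\mu(G)}{10+20\Gamma D}.$$
It suffices to find $e\le D$ and $\sigma$ such that $\int_G|p_{\mathbf A,n}-q_n|\,d\mu>2\eta$ for all weights $\mathbf a_k\in B_k$. The theorem then follows from (9) and the triangle inequality.

Suppose no such pair exists. Fix $e\le D$, and regard $\sigma$ as the function equal to $\sigma_r$ on $G_{e,r}$. Subtracting the approximations for $\sigma$ and $-\sigma$ gives a function $\Delta=\sum_k\tau_k\psi_k$ with $|\tau_k|\le d_{k,n}$ and
$$\int_G|\Delta-\sigma(p_n''-p_n')|\,d\mu\le4\eta. \tag{10}$$
With $S=\int_G(p_n''-p_n')\,d\mu$, it follows that
$$S-4\eta\le\sum_kd_{k,n}\Big|\int_G\sigma\psi_k\,d\mu\Big|\qquad\text{for every }\sigma. \tag{11}$$

Let $m_{k,r}=\int_{G_{e,r}}|\psi_k|\,d\mu$, $m_k=\sum_rm_{k,r}$, and $m_{k,e}^*=\max_rm_{k,r}$. For uniformly random signs,
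$$\mathbb E\Big|\int_G\sigma\psi_k\,d\mu\Big|\le\Big(\sum_rm_{k,r}^2\Big)^{1/2}\le(m_km_{k,e}^*)^{1/2}\le\frac{m_k+m_{k,e}^*}2 .$$
Since $\sum_kd_{k,n}|\psi_k|=p_n^+-p_n^-$, the bound on the overshoot gives $\sum_kd_{k,n}m_k\le S+\eta$. Averaging (11) over $\sigma$ therefore yields
$$\sum_kd_{k,n(e)}\,(m_k-m_{k,e}^*)\le10\eta. \tag{12}$$

For each $k$, let $Q_k$ be the intersection over $e\le D$ of sets $G_{e,r}$ that attain $m_{k,e}^*$. Summing (12) over $e$ gives
$$\sum_kd_{k,N}\int_{G\setminus Q_k}|\psi_k|\,d\mu\le10\Gamma D\eta .$$
Each $Q_k$ has measure $\mu(G)M^{-D}$, so $G'=G\setminus\bigcup_kQ_k$ has measure at least $\mu(G)/2$. Applying (10) with $e=1$, for which $n=N$, gives
$$\tfrac12w\,\mu(G)-4\eta\le\int_{G'}|\Delta|\,d\mu\le10\Gamma D\eta .$$
This contradicts the choice of $\eta$. ∎

## Appendix B: Proof of Proposition 1

Let $\Omega=[0,1]^{N-1}$ with Lebesgue measure, $p_N=1$, and $p_n=1/2+\omega_n$ for $n<N$. Put $f_0=\sum_{n<N}(\sqrt{x_n}-\sqrt{x_N})^2$. If no admissible weights exist, then $V_K=\infty$ and there is nothing to prove. Otherwise let $\mathbf A$ minimize (2) for $f_0$.

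Divide $[1/2,3/2]^{N-1}$ into $M^{N-1}$ equal cubes, where $M=\lceil(2K)^{1/(N-1)}\rceil$. At least half of them contain none of the points $(a_{k,n}/a_{k,N})_{n<N}$ in their interior. In each of these cubes place a copy of a fixed nonzero, nonnegative, smooth bump, rescaled to the cube and of height $\kappa M^{-2}$. Let $\Theta$ be the sum of the bumps, and put
$$f_1=f_0+x_N\,\Theta(x_1/x_N,\dots,x_{N-1}/x_N).$$
The Hessian of $\Theta$ is $O(\kappa)$. For small $\kappa=\kappa(N)$, both $f_0/C$ and $f_1/C$ thus belong to $\mathcal F$.

Since $f_1\ge f_0$, with equality at every $\mathbf a_k$, it holds that $V_K(f_1)=V_K(f_0)$. On the other hand, $V(f_1)-V(f_0)\ge cM^{-2}$. One of the two errors is at least half of this difference. ∎

## Appendix C: Proofs of Theorem 2 and Proposition 2

There are at most $(2J+1)^{2N-1}$ normalized boxes in $\mathcal B$. The nodes have spread at most $\rho^2R\le4R$. By (4), almost everywhere,
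$$\sum_b\phi_b\mathbf l_b=\mathbb E\mathbf L=\mathbf p',\qquad \sum_b\phi_b\mathbf u_b=\mathbb E\mathbf U=\mathbf p''.$$
The scheme is thus conforming, and admissible weights give feasible densities. Convexity and homogeneity imply $f(\mathbf p_{\mathbf A})\le\sum_b\phi_bf(\mathbf a_b)$, which proves (5).

Let $\mathbf q$ be any feasible vector, and put $X_n=T_{\theta_n}(q_n)$. Then $\mathbf X\in[\mathbf L,\mathbf U]$ and $\mathbb E\mathbf X=\mathbf q$. The weights
$$\mathbf a_b=\frac1{\nu_b}\int\mathbb E\big[\mathbf X\,\mathbb 1\{[\mathbf L,\mathbf U]=L_1b\}\big]d\mu$$
are averages of points $\mathbf X/L_1\in b$, and $\sum_b\nu_b\mathbf a_b=\mathbf 1$. They are therefore admissible, and Jensen's inequality gives
$$V_K(f)\le\int\mathbb Ef(\mathbf X)\,d\mu .$$
If $f$ is nondecreasing, then $f(\mathbf X)\le f(\rho\mathbf q)=\rho f(\mathbf q)$, which gives the last claim of the theorem.

For $f\in\mathcal F$, replace the coordinates of $\mathbf q$ by those of $\mathbf X$ one at a time. By independence, step $n$ adds the error of linear interpolation on an interval $[\rho^j,\rho^{j+1}]$. On this interval, (1) gives $\partial_n^2f\le\rho|\mathbf q|\rho^{-2j}$. The error is thus at most
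$$\tfrac18(\delta\rho^j)^2\,\rho|\mathbf q|\rho^{-2j}\le\tfrac14\delta^2|\mathbf q| .$$
Summing over $n$, using $\int|\mathbf q|\,d\mu=N$, and taking the infimum over $\mathbf q$ proves (6). ∎

For Proposition 2, let $\mathbf A$ solve the lattice problem for $f_0=(\sqrt{x_1}-\sqrt{x_2})^2$, and put $t_b=a_{b,1}/a_{b,2}$. For every $f\in\mathcal F$, $\partial_1f$ is a nondecreasing and $\partial_2f$ a nonincreasing function of $x_1/x_2$. For $f_0$, both are strictly monotone. The Karush–Kuhn–Tucker conditions for $f_0$ hence provide thresholds $\tau_1,\tau_2\in[\min_bt_b,\max_bt_b]$ such that

- $a_{b,1}$ is at its lower bound if $t_b>\tau_1$ and at its upper bound if $t_b<\tau_1$;
- $a_{b,2}$ is at its upper bound if $t_b>\tau_2$ and at its lower bound if $t_b<\tau_2$.

These imply the corresponding conditions for any $f\in\mathcal F$, with multipliers $\partial_nf(\tau_n,1)$. Thus $\mathbf q=\mathbf p_{\mathbf A}$ is feasible and satisfies $I_f(\mathbf q)\le V(f)+\delta^2$ for all $f\in\mathcal F$.

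Now apply Theorem 2 to the model $\mathbf p'=\mathbf p''=\mathbf q$. Its nodes are points, so there are at most $2J+1$ of them. The scheme reproduces $\mathbf q$ and adds at most $\delta^2$ to the value. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**Construction.** Restrict $W$ to the nodes of the lattice scheme, and let $d$ be the dimension of the restricted space. Choose a set $S_0$ of $d$ nodes and functions $v_k\in W$, $k\in S_0$, such that
$$v(b)=\sum_{k\in S_0}v(k)\,v_k(b)$$
for all $v\in W$ and all nodes $b$.

Halve the masses $\nu_b$ on $S_0$. By Carathéodory's theorem for cones, the resulting functional on $W$ is a nonnegative combination of at most $d$ evaluations at nodes. Adding the removed halves back gives masses $\mu_b\ge0$ whose support $S$ contains $S_0$, has at most $2d$ elements, and satisfies
$$\sum_{k\in S}\mu_kv(k)=\sum_b\nu_bv(b),\qquad v\in W. \tag{13}$$
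With $v_k=0$ for $k\in S\setminus S_0$, define
$$\psi_k=\frac{\mu_k}{\nu_k}\phi_k+\sum_bv_k(b)\Big(1-\frac{\mu_b}{\nu_b}\Big)\phi_b,\qquad k\in S.$$
By (13), $\int\psi_k\,d\mu=\mu_k>0$. By the choice of the $v_k$,
$$\sum_{k\in S}v(k)\psi_k=\sum_bv(b)\phi_b,\qquad v\in W. \tag{14}$$
The signed scheme has nodes $S$ and basis functions $\psi_k$. Lemma 1 gives the bound on $K=|S|$.

**Equality of the values.** The endpoints $l_n$ and $u_n$, as functions of the box, belong to $W$. By (13), $\sum_k\mu_k\mathbf l_k\le\mathbf 1\le\sum_k\mu_k\mathbf u_k$, so admissible weights exist.

For $\boldsymbol\lambda\in\mathbb R^N$, let $m_{\boldsymbol\lambda}(B)$ be the minimum of $f(\mathbf x)-\langle\boldsymbol\lambda,\mathbf x\rangle$ over $B$. Let $F_{\boldsymbol\lambda}(B)$ be the compact convex set of minimizers. The constraints in (2) are linear, and $f$ is finite and convex on an open set containing the boxes. Lagrange duality [13, Sec. 28] therefore gives
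$$V_K(f)=\max_{\boldsymbol\lambda}\Big\{\langle\boldsymbol\lambda,\mathbf 1\rangle+\sum_k\mu_km_{\boldsymbol\lambda}(B_k)\Big\}. \tag{15}$$
For a maximizing $\boldsymbol\lambda$, admissible weights are optimal if and only if $\mathbf a_k\in F_{\boldsymbol\lambda}(B_k)$ for all $k$.

By Lemma 1, $m_{\boldsymbol\lambda}\in W$. By (13), the signed scheme and the lattice scheme have the same dual function, and hence the same value.

**Selection of a minimizer.** Fix a maximizing $\boldsymbol\lambda$. The compact convex set $Z=\sum_{k\in S}\mu_kF_{\boldsymbol\lambda}(B_k)$ contains $\mathbf 1$. Write $\mathbf 1=\sum_i\alpha_i\mathbf z_i$ as a finite convex combination of extreme points of $Z$.

Each $\mathbf z_i$ is the only point left after successively minimizing suitable linear functions $g_1,\dots,g_r$ over $Z$. To see this, note that an extreme point of a convex set with more than one point lies on its relative boundary. A supporting hyperplane then cuts out a face of lower dimension in which the point is again extreme, and the step can be repeated.

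Let $\mathbf x^i(B)$ be the lexicographic minimizer in Lemma 1 for $g_0=f-\langle\boldsymbol\lambda,\cdot\rangle$ and these linear functions. Minimization of a linear function commutes with Minkowski sums, so $\sum_{k\in S}\mu_k\mathbf x^i(B_k)=\mathbf z_i$. Put
$$\mathbf a(B)=\sum_i\alpha_i\mathbf x^i(B)\in F_{\boldsymbol\lambda}(B).$$
The components of $\mathbf a$ belong to $W$. By (13),
$$\sum_b\nu_b\mathbf a(b)=\sum_{k\in S}\mu_k\mathbf a(k)=\mathbf 1 .$$
Thus $\mathbf a$ provides minimizers of both discrete problems. By (14), the two minimizers define the same densities. Feasibility and (5) now follow from Theorem 2. ∎

**Proof of Corollary 1.** Richter's theorem [14] states that the integral on a $d$-dimensional space of integrable functions equals a positive combination of at most $d$ point evaluations. Apply it to the functions
$$\omega\mapsto\mathbb E\,v([\mathbf L(\omega),\mathbf U(\omega)]),\qquad v\in W.$$
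These include $p_n'$ and $p_n''$, so the resulting points and masses form a band model. Its optimal value is the value $V_K(f)$ in the corollary.

Since $m_{\boldsymbol\lambda}\in W$, the lattice schemes of the sampled model and of the original model have the same dual function (15). They hence have a common value $\hat V$. By Theorem 2, both $V_K(f)$ and $V(f)$ lie in $[\hat V-N^2\delta^2/4,\ \hat V]$. ∎

## Appendix E: Proof of Theorem 4

In this proof, constants may also depend on $R'$.

**The model.** Let $\Omega$ consist of disjoint unit cubes $\Omega_0=[0,1]^{2N},\Omega_1,\dots,\Omega_N$. Let $\mu$ be Lebesgue measure divided by $8N-12$. On $\Omega_0$, set
$$p_n'=e^{-w\omega_n},\qquad p_n''=e^{w\omega_{N+n}},$$
where $w=w(N)\le1/4$ is small. On $\Omega_m$, density $m$ has the band $[1,3]$, density $m+1$ is fixed at $1$, and all others are fixed at $8$.

Define $\mathbf q^j$ as follows. On $\Omega_0$, density $j-1$ is at its upper bound and all others are at their lower bounds. On $\Omega_m$, $q_m^j$ is the constant $2+O(w)$ that makes the total mass equal to one.

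Let $\lambda_n$ be the value of $\partial_nf^j(\mathbf q^j)$ on $\Omega_n$, and put $\boldsymbol\gamma=\nabla f^j(\mathbf q^j)-\boldsymbol\lambda$. On $\Omega_0$, direct calculation gives
$$(N-1)\gamma_n=O(w)+\begin{cases}-1/2,&n=j-1,\\ (2N-5)\log2,&n=j,\\ 3,&\text{otherwise.}\end{cases}$$
On $\Omega_m$, the only free density has $\gamma_m=0$. For small $w$, it follows that $\langle\boldsymbol\gamma,\mathbf x-\mathbf q^j\rangle\ge0$ for all $\mathbf x\in B(\omega)$ and all $\omega$. Hence $\mathbf q^j$ is optimal. Since $\boldsymbol\gamma$ is bounded, every integrable $\mathbf p$ satisfies
$$\int\langle\boldsymbol\gamma,\mathbf p-\mathbf q^j\rangle\,d\mu\ge-C\operatorname{viol}(\mathbf p). \tag{16}$$

**Reduction to quantization.** Omit the index $j$ for the moment. Euler's identity $f(\mathbf q)=\langle\nabla f(\mathbf q),\mathbf q\rangle$ and the equality of the masses of $\mathbf p_{\mathbf A}$ and $\mathbf q$ give
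$$\sum_k\mu_kf(\mathbf a_k)-V(f)=\int\sum_k\psi_k\big[f(\mathbf a_k)-\langle\nabla f(\mathbf q),\mathbf a_k\rangle\big]d\mu+\int\langle\boldsymbol\gamma,\mathbf p_{\mathbf A}-\mathbf q\rangle\,d\mu .$$
With $y_n=\log(a_{k,n}/a_{k,j})-\log(q_n/q_j)$, the bracket equals
$$\frac{a_{k,j}}{N-1}\sum_{n\ne j}(e^{y_n}-1-y_n)\ \ge\ c\,l_{k,1}\sum_{n\ne j}y_n^2 ,$$
because $|y_n|\le\log(8R')$ and $a_{k,j}\ge l_{k,1}/R'$.

Let $E$ be the maximum in the theorem. Collect the log-ratios $\log(q_n^j/q_j^j)$, for all $j$ and $n\ne j$, in a vector $\mathbf Z(\omega)$. Collect those of the weights $\mathbf a_k^j$ in $\mathbf z_k$. Using $\psi_k\ge0$ and (16), and summing over $j$, yields
$$\int_{\Omega_0}\sum_k\psi_k\,l_{k,1}\,\|\mathbf z_k-\mathbf Z\|_2^2\,d\mu\le CE. \tag{17}$$

**The volume bound.** On $\Omega_0$, the map $\mathbf Z$ is linear. Since $N\ge3$, its components include
$$\log(p_{j+1}'/p_j')\quad\text{and}\quad\log(p_{j-1}''/p_j')\qquad\text{for all } j.$$
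These vanish simultaneously only on a line, so $\mathbf Z$ has rank at least $2N-1$. The fraction of $\Omega_0$ on which $\mathbf Z$ is within distance $r$ of a given point is therefore at most $Cr^{2N-1}$. For $r=cK^{-1/(2N-1)}$, it follows that $\min_k\|\mathbf z_k-\mathbf Z\|_2\ge r$ on at least three quarters of $\Omega_0$.

If $E$ exceeds a small constant, the theorem holds. Otherwise, since $p_1'\ge3/4$, the first component of $\mathbf p_{\mathbf A^1}$ is at least $1/2$ on three quarters of $\Omega_0$. On that set, $\sum_k\psi_kl_{k,1}\ge1/(2R')$. Both properties hold on at least half of $\Omega_0$, and (17) gives $E\ge cr^2$. ∎
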